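# Sparse Autoencoders Pay Half a Dimension To Tile a Convex Feature Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a sparse autoencoder (SAE) is observed to fall as a power of its width, but there is no rigorous account of the exponent for features that vary continuously. We determine this exponent for the standard ReLU SAE with an $\ell_1$ penalty on spheres and all other positively curved convex hypersurfaces. For a $q$-dimensional feature manifold and width $m$, we establish three scenarios: (1) on such a hypersurface, the optimal excess loss is $m^{-2/(q+1/2)}$ up to one logarithmic factor, whereas unrestricted sparse coding achieves $m^{-2/q}$; (2) richer embeddings of the same manifold bring the exponent arbitrarily close to $2/q$; and (3) data inside the convex hull create a loss floor that no width removes, of exact order $\tau^{2/3}$ for a shell of thickness $\tau$. The scaling of an SAE therefore depends on the convex geometry of the data as well as on its intrinsic dimension.

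## 1 Introduction

Sparse autoencoders are a standard tool for decomposing the activations of neural networks (Bricken et al., 2023), and their loss decreases predictably with the number of latents (Gao et al., 2024; Templeton et al., 2024). It is less clear what the added latents are used for. Some features occupy circles or other manifolds (Engels et al., 2025), and an SAE can keep lowering its loss by covering one such manifold more and more finely.

Michaud et al. (2025) study this effect in a model of how latents are allocated. Suppose that discrete features have frequencies proportional to $i^{-(1+\alpha)}$, and that the reducible loss on a manifold with $m$ latents decays as $m^{-\beta}$. If $\beta<\alpha$, the manifold absorbs almost all the latents and the SAE finds far fewer features than its width suggests. The exponent $\beta$ is an input to their model, which they probe by training SAEs on spheres and shells. This leaves a basic question open.

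**Question 1.** *What is the scaling exponent of an SAE on a $q$-dimensional feature manifold?*

Two familiar calculations offer candidates. Quantization gives $2/q$ (Graf and Luschgy, 2000), and piecewise linear regression gives $4/q$ (Sharma and Kaplan, 2022). Neither accounts for the encoder, which is a single ReLU layer. Such an encoder cannot reproduce all sparse codes (O'Neill et al., 2024), and each of its latents fires on a halfspace (Hindupur et al., 2025). These results give no rate in the width. To our knowledge, the exponent was unknown even for the circle.

We show that both candidates are **wrong**. On every positively curved convex hypersurface, the exponent is
$$\beta_q=\frac{2}{q+1/2}=\frac{4}{2q+1}.$$
This equals $4/3$ on a circle and $4/5$ on a two-dimensional sphere.

Zaher et al. (2026) find empirically that the exponents of trained SAEs can be predicted from geometric summaries of the activations. One may then ask how much of the geometry is needed.

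**Question 2.** *Does the intrinsic geometry of the manifold determine how the loss scales?*

The answer is negative in two ways. Isometric manifolds can have different exponents, and an arbitrarily slight thickening eventually stops the power law. Table 1 collects our results.

| Data | SAE approaches the sparse coding optimum | Excess loss at width $m$, up to $\log m$ |
|---|:-:|---|
| Positively curved convex hypersurface | ✓ | $m^{-\beta_q}$ (Theorem 3.1) |
| Any exposed manifold | ✓ | between $m^{-2/q}$ and $m^{-\beta_q}$ (Theorem 4.1) |
| Shell of thickness $\tau>0$ | ✗ | $m^{-\beta_q}+\tau^{2/3}$ (Theorem 5.1) |
| Manifold with mass inside its convex hull | ✗ | bounded away from zero (Proposition 5.1) |

**Table 1: Summary of the rates.** The excess is measured from the optimum of sparse coding with unlimited width.

- **Scenario 1.** On convex hypersurfaces, the encoder costs exactly half a dimension. For $q\ge2$, attaining the optimal rate also requires polynomially many active latents per input.
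- **Scenario 2.** On exposed manifolds of any codimension, which include all submanifolds of a sphere, the encoder costs at most half a dimension. The cost can be arbitrarily small.
- **Scenario 3.** When the data enter the interior of their convex hull, the encoder imposes a cost that persists at infinite width.

## 2 Setup

**Architecture.** An SAE of width $m$ on $\mathbb R^D$ computes
$$f_j(x)=\mathsf{relu}(\langle w_j,x\rangle+b_j),\qquad \hat x(x)=b_0+\sum_{j=1}^m f_j(x)d_j,\qquad \|d_j\|=1 .$$
The encoder and decoder are untied. We impose no bound on the encoder weights or on the biases.

**Loss.** For a fixed $\lambda>0$ and a compactly supported distribution $\mu$, let
$$L(\theta)=\mathbb E_{x\sim\mu}\Big[\|x-\hat x(x)\|^2+\lambda\sum_j f_j(x)\Big].$$
By homogeneity, this is equivalent to leaving $\|d_j\|$ free and penalizing $f_j\|d_j\|$. *Sparse coding* refers to the same problem with arbitrary nonnegative measurable functions $f_j$.

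**Data distribution.** Write $u(x)=x/\|x\|$. We assume the following throughout.

**Condition 1 (Centering).** $\mathbb E\,u(x)=0$, and there is $\kappa>0$ such that $\|x\|\ge\lambda/2+\kappa$ on the support.

The first part places the origin at the geometric median, a translation that the biases absorb. The second says that the penalty is too weak to shrink any input to the median. The origin is the barycenter of $\mu$ reweighted by $1/\|x\|$, so it lies in the convex hull of the support.

A *feature manifold* is a smooth compact submanifold $M\subset\mathbb R^D$ of dimension $q\ge1$ without boundary, carrying a distribution $\mu$ whose density is bounded above and away from zero.

**Definition 2.1 (Ovaloid).** $M$ is an ovaloid if it bounds a convex body in a $(q+1)$-dimensional affine subspace and all its principal curvatures are positive.

Spheres and ellipsoids are ovaloids. Under Condition 1, the origin is in the relative interior of the body, and $u$ is a diffeomorphism from $M$ onto the unit sphere of its span.

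**Gap.** Define $L^*=\lambda\,\mathbb E\|x\|-\lambda^2/4$ and $G(\theta)=L(\theta)-L^*$. Let $G_m$ be the infimum of $G$ over SAEs of width $m$, and $G_m^{\rm sc}$ the infimum for sparse coding. Let $T(x)=x-\frac\lambda2u(x)$.

**Lemma 2.1.** *For both SAEs and sparse coding, $G=\mathbb E\,g(x)$, where*
$$g(x)=\|\hat x(x)-T(x)\|^2+\frac\lambda2\sum_jf_j(x)\,\|d_j-u(x)\|^2 .\tag{1}$$

*Proof.* Expanding $\|x-\hat x-\frac\lambda2u\|^2$ gives
$$\|x-\hat x\|^2=\|\hat x-T\|^2+\lambda\|x\|-\frac{\lambda^2}4-\lambda\sum_jf_j\langle d_j,u\rangle-\lambda\langle b_0,u\rangle .$$
Add $\lambda\sum_jf_j$, use $1-\langle d_j,u\rangle=\frac12\|d_j-u\|^2$, and take expectations. The last term has mean zero. ∎

Thus a small gap requires an accurate fit to $T$, using latents that fire only near their own decoder directions. Without an encoder, this is a quantization problem.

**Proposition 2.1.** *On every feature manifold, $G_m^{\rm sc}\asymp m^{-2/q}$.*

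In particular, $L^*$ is the optimum of sparse coding with unlimited width, a limit studied by Bach et al. (2008) and Dorrell (2026).

**Notations.** Constants $c,C>0$ may change between lines. They may depend on $M,\mu,\lambda,\kappa$, but not on $m$, $\tau$ or the SAE. We write $a\asymp b$ for $cb\le a\le Cb$, and $t_+=\max(t,0)$. The expected number of active latents is $\ell_0(\theta)=\sum_j\mu(f_j>0)$.

## 3 Scenario I: Convex Hypersurfaces Cost Exactly Half a Dimension

### 3.1 The exponent is $2/(q+1/2)$

**Theorem 3.1.** *If $M$ is a $q$-dimensional ovaloid, then for all $m\ge2$,*
$$c\,m^{-\beta_q}\le G_m\le C\,m^{-\beta_q}\log m .$$

Since $G_m\to0$, the gap is exactly the reducible loss of the SAE. Theorem 3.1 therefore answers Question 1 for ovaloids. In the allocation model of Michaud et al. (2025), the condition $\beta<\alpha$ for a sphere to absorb the latents becomes $q>2/\alpha-1/2$.

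**Proof sketch.** On a finite set of extreme points, one can make (1) vanish by giving each point a ReLU unit that fires on no other point. Wen et al. (2023) used this device, paired with a lower bound for each example, to construct flattest networks that memorize. On a continuum, the caps on which the units fire must overlap. The rate is decided by how well the overlapping units add up.

Consider caps of radius $r$. About $r^{-q}$ of them cover $M$, and they make the second term of (1) of order $r^2$. At each center we stack $J$ units with different thresholds. Their sum approximates a Gaussian bump to accuracy $J^{-2}$, and Gaussian bumps on a slightly finer grid form a nearly exact partition of unity. The gap is then $O(r^2+J^{-4})$. Taking $J\approx r^{-1/2}$ uses about $r^{-q-1/2}$ latents.

Conversely, a gap of $r^2$ forces a constant amount of the code onto caps of radius $O(r)$. Each such latent is concave along geodesics wherever it is active. Between consecutive thresholds, the reconstruction therefore bends inward with second derivative of order $r^{-2}$. Over a distance $t$ this creates an error of order $t^2/r^2$, which must be $O(r)$. Hence a typical geodesic must cross a threshold every $r^{3/2}$ units of length. Each small cap has boundary area $O(r^{q-1})$, so $m\gtrsim r^{-q-1/2}$. The full proof in Appendix A also rules out cancellation by latents with large caps or misaligned decoders.

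### 3.2 Near-optimal autoencoders have many active latents

Sparse coding attains its rate with one active latent per input. An SAE cannot do the same when $q\ge2$.

**Theorem 3.2.** *On a $q$-dimensional ovaloid, every SAE of width $m$ satisfies*
$$G(\theta)\ge c\,\big[m\,(1+\ell_0(\theta))^{q-1}\big]^{-4/(3q)} .$$

For $q\ge2$, any SAE meeting the upper bound of Theorem 3.1 consequently has
$$1+\ell_0(\theta)\ge c\,m^{1/(2q+1)}/\log^{3/2}m .$$
Minimizing the $\ell_1$ objective at larger widths forces the number of active latents to grow.

## 4 Scenario II: Richer Embeddings Can Cost Less

### 4.1 Exposed manifolds cost at most half a dimension

The construction only needs hyperplanes that cut off small neighborhoods of each point.

**Definition 4.1 (Exposed manifold).** $M$ is exposed if there is a smooth map $n:M\to\mathbb R^D$ such that
$$z_p(x):=\langle n(p),p-x\rangle\ge c\|p-x\|^2\qquad\text{for all }p,x\in M .$$

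Ovaloids are exposed by Lemma A.5(i). So is every submanifold of a sphere with center $o$, by taking $n(p)=p-o$. This covers every feature manifold of norm-normalized activations.

**Theorem 4.1.** *If $M$ is exposed and has dimension $q$, then for all $m\ge2$,*
$$c\,m^{-2/q}\le G_m\le C\,m^{-\beta_q}\log m .$$

### 4.2 Neither exponent can be improved in general

Theorem 3.1 shows that $\beta_q$ is attained. To approach $2/q$, we add higher harmonics. For $v$ uniform on $S^q$ and an odd integer $\nu$, define
$$\Phi_\nu(v)=(v,v^{\otimes2},\dots,v^{\otimes\nu})-\mathbb E\,(v,v^{\otimes2},\dots,v^{\otimes\nu}).$$
By orthogonal symmetry, $\|\Phi_\nu\|$ is a constant, and it is at least $1$. Condition 1 therefore holds for $\lambda<2$.

**Proposition 4.1.** *For the distribution of $\Phi_\nu(v)$, any $\lambda\in(0,2)$ and all $m\ge2$,*
$$G_m\le C\,m^{-2/(q+\frac1{\nu+1})}\log m .$$

The image of $\Phi_\nu$ is isometric to a round sphere, because its metric is rotation invariant. For $\nu\ge3$, its gap decays strictly faster than that of the round sphere. This gives a negative answer to Question 2.

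## 5 Scenario III: Interior Data Create a Loss Floor

### 5.1 A shell of thickness $\tau$ has a floor of order $\tau^{2/3}$

Features usually vary in magnitude. Michaud et al. (2025) observe that such variation makes the loss curve level off. To quantify this, let $\mu_\tau$ be the law of $(1-\tau\xi)y$, where $y\sim\mu$ and $\xi$ is independent and uniform on $[0,1]$. Fix $\tau_0\le1/2$ such that $\mu_{\tau_0}$ satisfies Condition 1.

**Theorem 5.1.** *Let $M$ be a $q$-dimensional ovaloid. For all $\tau\in[0,\tau_0]$ and $m\ge2$, the gap under $\mu_\tau$ satisfies*
$$c\,(m^{-\beta_q}+\tau^{2/3})\le G_m\le C\,(m^{-\beta_q}\log m+\tau^{2/3}).$$

The floor has a simple source. A cap of radius $r$ has depth of order $r^2$, so a radial displacement of size $\tau$ changes its activation by a fraction $\tau/r^2$. Balancing $\tau^2/r^4$ against $r^2$ gives $\tau^{2/3}$.

Up to logarithms, the power law lasts until $m\approx\tau^{-(2q+1)/6}$. All further latents together improve the gap by only a constant factor.

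### 5.2 Interior mass is enough to produce a floor

**Proposition 5.1.** *Suppose that $\mu$ gives zero mass to every ray from the origin, and positive mass to the relative interior of the convex hull of its support. Then $\inf_mG_m>0$, while $G_m^{\rm sc}\to0$.*

For example, a torus of revolution in $\mathbb R^3$ has a positive floor. The flat torus $S^1\times S^1\subset\mathbb R^4$ lies on a sphere, so its gap decays polynomially by Theorem 4.1.

## 6 Discussion and Conclusion

We have determined the scaling exponent of ReLU sparse autoencoders on ovaloids, together with the floor caused by radial variation. Both come from one constraint. The penalty asks each latent to be local, and a ReLU latent can be local only by cutting off a thin cap of the convex hull.

**Limitations and future work.** Our results concern the optimal population loss, and we do not show that training reaches it. The constants depend on the dimension, so the asymptotic rate may require large widths when $q$ is large. We do not know whether the logarithm in Theorem 3.1 is necessary. In higher codimension, we locate the exponent in $[\beta_q,2/q]$ without computing it for each embedding. TopK and JumpReLU encoders and other penalties need a separate analysis.

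## A Omitted Proofs

A *unit* is a function $\mathsf{relu}(\langle w,x\rangle+b)$. Two technical lemmas, on splines and on the caps of an ovaloid, are proved in Appendix A.5.

### A.1 Formal results for the upper bounds

The SAE upper bounds all follow from one construction. It uses Gaussian lattice sums as approximate partitions of unity, a standard technique (Maz'ya and Schmidt, 2007).

**Lemma A.1.** *Let $M$ be exposed and fix a constant $B$. Let $r>0$ be sufficiently small and let $0\le\tau\le\min(r^3,\tau_0)$. Suppose that $\psi\ge0$ satisfies*
$$|\psi(s)-e^{-s}|\le B\,r\,e^{-s/2}\qquad(s\ge0).$$
*Suppose also that for each $p\in M$, the function $\psi(z_p(x)/r^2)$ is a sum of at most $J$ units on the support of $\mu_\tau$. Then some SAE of width at most $CJr^{-q}\log^{q/2}(1/r)$ has $g\le Cr^2$ on that support.*

*Proof.* **Step 1: centers and weights.** Cover $M$ by finitely many charts $\phi:U\to M$, where $U\subset\mathbb R^q$ is an open ball and $\phi$ extends to a smooth embedding near $\overline U$. Take a smooth partition of unity whose members $\chi$ are compactly supported in the respective charts.

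In one chart, the function $v\mapsto z_{\phi(v)}(\phi(v_0))$ is nonnegative and vanishes at $v_0$. Hence
$$z_{\phi(v)}(\phi(v_0))=Q_{v_0}(v-v_0)+O(\|v-v_0\|^3),\tag{2}$$
where the quadratic form $Q_{v_0}$ depends smoothly on $v_0$. By exposedness, both the left side and $Q_{v_0}(v-v_0)$ are at least $c\|v-v_0\|^2$. The integral $I(v_0)=\int_{\mathbb R^q} e^{-Q_{v_0}(\zeta)}d\zeta$ is therefore smooth and satisfies $I\asymp1$.

Set $\delta=r/(C_0\sqrt{\log(1/r)})$ for a large constant $C_0$. For each chart and each $v\in\delta\mathbb Z^q\cap U$, take a center $p=\phi(v)$ with weight
$$\omega_p=(\delta/r)^q\,\chi(p)/I(v).$$
There are $O(\delta^{-q})$ centers. At most $C((s+1)r/\delta)^q$ of them lie within distance $sr$ of any $y\in M$. Summing over annuli shows that, for fixed $l\ge0$ and $c'>0$,
$$\sum_p\omega_p\|p-y\|^l\,e^{-c'\|p-y\|^2/r^2}\le Cr^l.\tag{3}$$
The same estimate holds in chart coordinates, over the whole lattice, with weights $(\delta/r)^q$.

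**Step 2: an approximate partition of unity.** We claim that, uniformly in $y\in M$,
$$\sum_p\omega_p\,e^{-z_p(y)/r^2}=1+O(r).\tag{4}$$
It suffices to show that each chart contributes $\chi(y)+O(r)$. Fix a compact neighborhood of $\operatorname{supp}\chi$ inside the chart. If $y$ is outside it, then $\chi(y)=0$ and every center of positive weight is at distance at least $c$ from $y$. The contribution is then $O(r)$ by (3) with $l=1$.

Otherwise write $y=\phi(v_0)$ and make three changes to the sum.

1. Replace $\chi(\phi(v))/I(v)$ by its value at $v_0$. The difference is $O(\|v-v_0\|)$.
2. Replace the exponential by $e^{-Q_{v_0}(v-v_0)/r^2}$. By (2), the difference is at most $Cr^{-2}\|v-v_0\|^3e^{-c\|v-v_0\|^2/r^2}$.
3. Extend the sum to all of $\delta\mathbb Z^q$. The added points satisfy $\|v-v_0\|\ge c$.

By (3), each change costs $O(r)$. Poisson summation now gives
$$\frac{(\delta/r)^q}{I(v_0)}\sum_{v\in\delta\mathbb Z^q}e^{-Q_{v_0}(v-v_0)/r^2}=1+O\Big(\sum_{k\in\mathbb Z^q\setminus\{0\}}e^{-c\|k\|^2r^2/\delta^2}\Big)=1+O(r)$$
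when $C_0$ is large. This proves (4).

**Step 3: the autoencoder.** Define
$$\hat x(x)=\sum_p\omega_p\,\psi(z_p(x)/r^2)\,T(p).$$
Since $T(p)$ is a positive multiple of $u(p)$, each center needs at most $J$ latents, all with decoder $u(p)$. This gives the stated width.

Let $x=(1-\tau\xi)y$ with $y\in M$. Then $x\in\operatorname{conv}M$, so $z_p(x)\ge0$. Also $z_p(x)=z_p(y)+O(r^3)$, which yields
$$\big|\psi(z_p(x)/r^2)-e^{-z_p(y)/r^2}\big|\le Cr\,e^{-z_p(y)/(2r^2)} .$$
Combining this with (3), (4) and the Lipschitz continuity of $T$ gives $\hat x(x)=T(y)+O(r)=T(x)+O(r)$.

Finally, $u(x)=u(y)$ and $\psi(s)\le Ce^{-s/2}$. The second term of (1) is therefore $O(r^2)$, by (3) with $l=2$. ∎

**Proof of the upper bounds in Theorems 3.1, 4.1 and 5.1.** Take $\psi$ from Lemma A.4 with $\nu=1$ and $J=\lceil r^{-1/2}\rceil$. Since $z_p$ is affine, each function $(t_l-z_p(x)/r^2)_+$ is a unit. Lemma A.1 gives gap $Cr^2$ with width $Cr^{-q-1/2}\log^{q/2}(1/r)$. Choose
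$$r=\max\Big\{\tau^{1/3},\;C_1\big(m^{-1}\log^{q/2}m\big)^{2/(2q+1)}\Big\}.$$
For large $C_1$, the width is at most $m$. Moreover, $r^2\le\tau^{2/3}+Cm^{-\beta_q}\log m$. If $r$ is too large for Lemma A.1, the zero autoencoder already has gap $O(1)=O(r^2)$. ∎

**Proof of Proposition 4.1.** At $p=\Phi_\nu(v')$, take $n(p)=(v',0,\dots,0)$. Then
$$z_p(\Phi_\nu(v))=1-\langle v',v\rangle=\tfrac12\|v-v'\|^2.$$
Since $\Phi_\nu$ is Lipschitz, its image is exposed.

Every polynomial in $v$ of degree at most $\nu$ is affine in $\Phi_\nu(v)$. As $\nu$ is odd,
$$(t-z_p/r^2)_+^\nu=\mathsf{relu}\big((t-z_p/r^2)^\nu\big)$$
is a single unit on the manifold. Apply Lemma A.4 with $J=\lceil r^{-1/(\nu+1)}\rceil$, and then Lemma A.1 with $\tau=0$. This gives gap $Cr^2$ at width $Cr^{-q-1/(\nu+1)}\log^{q/2}(1/r)$. Solving for $r$ as above proves the claim. ∎

### A.2 Formal results for the lower bound in the width

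Let $M$ be an ovaloid and $\sigma$ its normalized surface measure. The estimates below hold uniformly for the dilates $(1-\tau\xi)M$ with $\tau\le\tau_0$. For a unit vector $n$ in the span of $M$, define the depth
$$H_n(x)=\max_{y\in M}\langle n,y-x\rangle .$$

Given an SAE, project each $w_j$ onto this span and absorb constant latents into $b_0$. Delete the latents that vanish on $M$, which also vanish on $\operatorname{conv}M$. These operations do not increase $g$ or the number of active latents on $\operatorname{conv}M$. Each remaining latent has the form
$$f_j=a_j(\rho_j^2-H_{n_j})_+,\qquad a_j,\rho_j>0 .$$
Write $V_j=\sigma(f_j>0)$. Given $r>0$ and $K\ge1$, set $R=Kr$ and divide the latents into three classes.

- A latent is *broad* if $\rho_j>R$.
- It is *stray* if $\rho_j\le R$ and $\langle d_j,u(x)\rangle<1/2$ at some $x\in M$ where it is active.
- It is *local* otherwise.

**Lemma A.2.** *There are constants $c_1,K_0,C$ with the following property. If $K\ge K_0$, $r\le r_0(K)$ and $\int g\,d\sigma\le r^2$, then*
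$$\sum_{\rm broad}a_j\rho_j^2V_j\le\frac C{K^2},\qquad\sum_{\rm stray}\int f_j\,d\sigma\le Cr^2,\qquad\sigma\Big(\sum_{\rm local}f_j\ge\frac\kappa2\Big)\ge c_1 .$$

*Proof.* Choose $r_0(K)$ so that $R$ is below a small constant. Put $\bar\rho_j=\min(\rho_j,1)$. By Lemma A.5(i), $V_j\asymp\bar\rho_j^{\,q}$, and $f_j\ge a_j\rho_j^2/2$ on a set of measure at least $c\bar\rho_j^{\,q}$. Since $u$ is bi-Lipschitz, at most half of this set satisfies $\|d_j-u\|\le c'\bar\rho_j$ when $c'$ is small. Therefore
$$\int f_j\|d_j-u\|^2d\sigma\ge c\,a_j\rho_j^2\,\bar\rho_j^{\,2}\,V_j .$$
By (1), the left sides sum to at most $2r^2/\lambda$. Broad latents have $\bar\rho_j\ge Kr$, which proves the first claim.

A stray latent has $\|d_j-u\|>1$ somewhere on its cap. The cap has diameter at most $CR$, so $\|d_j-u\|\ge1/2$ on all of it. The second claim now follows from (1).

For the third claim, the set $\{\langle b_0,u\rangle\le0\}$ contains the preimage of a hemisphere. Its measure is thus at least a constant $2c_1$. On this set,
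$$\sum_jf_j\ge\langle u,\hat x-b_0\rangle\ge\kappa-\|\hat x-T\| .$$
Since $f_j\le a_j\rho_j^2$, the first two claims give
$$\int\Big(\|\hat x-T\|+\sum_{\rm broad}f_j+\sum_{\rm stray}f_j\Big)d\sigma\le r+\frac C{K^2}+Cr^2 .$$
For large $K$ and small $r$, Markov's inequality shows that the integrand exceeds $\kappa/2$ on a set of measure at most $c_1$. ∎

**Lemma A.3.** *If $r>0$ and an SAE of width $m$ satisfies $\int g\,d\sigma\le r^2$, then*
$$m\Big(1+\sum_jV_j\Big)^{q-1}\ge c\,r^{-3q/2}\qquad\text{and}\qquad r^2\ge c\,m^{-\beta_q}.$$

*Proof.* We will fix a large constant $K$ in Step 4. Until then, constants do not depend on $K$. Both conclusions are immediate when $r$ exceeds a fixed constant, so we may assume that $r$ and $R=Kr$ are small. Define
$$S=1+\sum_{\rm local}\rho_j^q,\qquad t=c_2\,(mS^{q-1})^{-1/q},$$
where $c_2$ is a small constant.

Draw $x\sim\sigma$ and a uniform unit tangent vector at $x$. Let $\gamma$ be the corresponding geodesic. By Liouville's theorem, $\gamma(s)$ has law $\sigma$ for every $s$. For a function $F$ on $M$, put
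$$\Delta F=F(\gamma(t))+F(\gamma(-t))-2F(x).$$
We will bound $Y=\sum_{\rm local}d_j\,\Delta f_j$ from below and from above.

**Step 1: local thresholds are rarely crossed.** Call a latent *split* if it is active at some but not all of $\gamma(-t),x,\gamma(t)$. If local latent $j$ is split, Lemma A.5(ii) gives $|\sqrt{H_{n_j}(x)}-\rho_j|\le Ct$. By Lemma A.5(iii), this has probability at most $Ct(\rho_j+t)^{q-1}$. A union bound and Hölder's inequality give
$$\Pr(\text{some local latent is split})\le C\big(t\,m^{1/q}S^{(q-1)/q}+mt^q\big)\le c_1/2$$
when $c_2$ is small. By Lemma A.2, there is an event $\mathcal E$ of probability at least $c_1/2$ on which no local latent is split and $\sum_{\rm local}f_j(x)\ge\kappa/2$.

**Step 2: local latents bend in the same direction.** On $\mathcal E$, a local latent that is inactive at $x$ has $\Delta f_j=0$. If it is active at $x$, it is active at all three points. The geodesic segment then stays in $\{\sqrt{H_{n_j}}\le R+Ct\}$, and $R+Ct\le\rho_0$, the constant of Lemma A.5. By Lemma A.5(iv),
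$$\Delta f_j=-a_j\Delta H_{n_j}\le-c\,a_jt^2\le-c\,\frac{t^2}{R^2}f_j(x).$$
Such a latent also satisfies $\langle d_j,u(x)\rangle\ge1/2$. Hence $\langle Y,u(x)\rangle\le-ct^2/R^2$ on $\mathcal E$, and
$$\mathbb E\|Y\|\ge c\,t^2/R^2.\tag{5}$$

**Step 3: the other latents cannot cancel this bending.** We have
$$Y=\Delta(\hat x-T)+\Delta T-\sum_{\rm stray}d_j\Delta f_j-\sum_{\rm broad}d_j\Delta f_j .$$
The first three terms have expected norms at most $4r$, $Ct^2$ and $Cr^2$, respectively.

For a broad latent, write $f_j(\gamma(s))=\ell(s)_+$, where $|\ell''|\le Ca_j$. In the sense of distributions,
$$(\ell_+)''\ge\ell''\,\mathbf 1[\ell>0].$$
To see this, approximate the ReLU by smooth convex functions $\varphi$ whose derivatives increase to $\mathbf 1[\,\cdot>0]$, and use $(\varphi\circ\ell)''\ge\varphi'(\ell)\ell''$. Integrating against $t-|s|$ gives
$$\Delta f_j\ge-Ca_j\int_{-t}^t(t-|s|)\,\mathbf 1[f_j(\gamma(s))>0]\,ds .$$
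The negative part of $\Delta f_j$ therefore has mean at most $Ca_jV_jt^2$. Since $\mathbb E\,\Delta f_j=0$, the positive part has the same mean. Using $\rho_j>R$ and Lemma A.2, we obtain
$$\sum_{\rm broad}\mathbb E|\Delta f_j|\le\frac{Ct^2}{R^2}\sum_{\rm broad}a_j\rho_j^2V_j\le\frac{Ct^2}{K^2R^2}.$$

**Step 4: counting latents.** Combining Step 3 with (5) yields
$$c\,\frac{t^2}{R^2}\le Cr+Ct^2+\frac{Ct^2}{K^2R^2}.$$
Fix $K$ large enough to absorb the last term into the left side. The middle term is absorbed because $R$ is small. We conclude that $t^2\le Cr^3$, or equivalently,
$$mS^{q-1}\ge c\,r^{-3q/2}.\tag{6}$$
Local latents satisfy $\rho_j^q\le CV_j$, so (6) proves the first claim.

For the second claim, use $S\le1+m(Kr)^q$.

- If $mr^q\le1$, then $S\le C$. Now (6) gives $r^2\ge cm^{-4/(3q)}\ge cm^{-\beta_q}$, because $3q\ge2q+1$.
- If $mr^q>1$, then $S\le Cmr^q$. Now (6) gives $m^qr^{q(q-1)}\ge cr^{-3q/2}$, which rearranges to $r^2\ge cm^{-\beta_q}$. ∎

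**Proof of the lower bound in Theorem 3.1 and of Theorem 3.2.** The density of $\mu$ is bounded below, so $\int g\,d\sigma\le CG(\theta)$ and $\sum_jV_j\le C\ell_0(\theta)$. Apply Lemma A.3 and let $r^2$ decrease to $CG(\theta)$. ∎

### A.3 Formal results for the loss floor

**Proof of the lower bound in Theorem 5.1.** The case $\tau=0$ is Theorem 3.1. We may also assume that $\tau$ is at most a small constant $\tau_1$. Indeed, for $\tau>\tau_1$ we have $\mu_\tau\ge\tau_1\mu_{\tau_1}$, and $g\ge0$.

By averaging, there are $\xi_1\in[0,1/3]$ and $\xi_2\in[2/3,1]$ such that the surface average of $g$ on each dilate $(1-\tau\xi_i)M$ is at most $r^2:=CG(\theta)$. Rename the outer dilate $M$. The inner one is then $(1-\varepsilon)M$ with $\tau/3\le\varepsilon\le2\tau$. Lemma A.3 on the outer dilate gives $G(\theta)\ge cm^{-\beta_q}$.

It remains to show that $r^3\ge c\varepsilon$. As before, take $K$ large and assume that $R=Kr$ is small. Classify the latents on the outer dilate, and define
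$$\Delta'F(x)=F(x)-F((1-\varepsilon)x),\qquad A=\min(1,\varepsilon/R^2).$$

Let $\operatorname{conv}M$ contain the ball of radius $\eta$ about the origin in its span. Decrease $\rho_0$ so that $\rho_0^2\le\eta/2$. A latent with $\rho_j\le\rho_0$ is active only where $\langle n_j,\cdot\rangle>\eta/2$. If it is inactive at $x\in M$, it is therefore inactive at $(1-\varepsilon)x$. If it is active at $x$, then
$$\Delta'f_j(x)=\min\big\{f_j(x),\;a_j\varepsilon\langle n_j,x\rangle\big\}.\tag{7}$$

We treat the three classes in turn, with $x\sim\sigma$.

- For a local latent, (7) and $f_j\le a_jR^2$ give $\Delta'f_j\ge cAf_j$. Taking the inner product with $u(x)$ and using Lemma A.2, we get $\mathbb E\|\sum_{\rm local}d_j\Delta'f_j\|\ge cA$.
- For a stray latent, $0\le\Delta'f_j\le f_j$. These latents contribute at most $Cr^2$ in expectation.
- For a broad latent, $\Delta'f_j$ is supported on a set of measure at most $CV_j$. This was shown above if $\rho_j\le\rho_0$, and otherwise $V_j\ge c$. Also $|\Delta'f_j|\le Ca_j\min(\rho_j^2,\varepsilon)\le Ca_j\rho_j^2A$. By Lemma A.2, these latents contribute at most $CA/K^2$.

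Finally, $\mathbb E\|\Delta'(\hat x-T)\|\le2r$ and $\|\Delta'T\|\le C\varepsilon$. The decomposition used in Step 3 of Lemma A.3 now gives
$$cA\le Cr+C\varepsilon+CA/K^2 .$$
The last term is absorbed for large $K$. The middle term is absorbed because $\varepsilon/A=\max(\varepsilon,R^2)$ is small. Hence $A\le Cr$. Since $r$ is small, this forces $A=\varepsilon/R^2$, and so $\varepsilon\le CK^2r^3$. Thus $G(\theta)\ge c\tau^{2/3}$. ∎

**Proof of Proposition 5.1.** Let $X$ be the support and work in its span. Choose $\eta>0$ such that the set
$$E=\{x:B(x,\eta)\subset\operatorname{conv}X\}$$
has positive mass, where balls are open. Define
$$c_*=\inf_{y\in X,\ \|d\|=1}\int_{B(y,\eta)}\|d-u\|^2d\mu ,$$
with $d$ ranging over the unit sphere of $\mathbb R^D$. The integral is positive because rays have zero mass. It is lower semicontinuous in $(y,d)$ by Fatou's lemma. Compactness gives $c_*>0$.

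Let $y_j$ maximize $\langle w_j,\cdot\rangle$ on $X$. For $x\in E$ and $y\in B(y_j,\eta)$,
$$\langle w_j,y\rangle\ge\langle w_j,y_j\rangle-\eta\|w_j\|\ge\langle w_j,x\rangle .$$
Thus $f_j(y)\ge f_j(x)$. By (1), every $x\in E$ satisfies
$$\|\hat x(x)-b_0\|\le\sum_jf_j(x)\le\frac{2G}{\lambda c_*}.$$
It follows that
$$\Big(\int_E\|T-b_0\|^2d\mu\Big)^{1/2}\le\sqrt G+\frac{2G}{\lambda c_*}.$$
The left side is bounded away from zero uniformly in $b_0$, because $T$ is not almost surely constant on $E$. Hence $G$ is bounded away from zero uniformly in the width.

For sparse coding, take $b_0=0$ and let the decoders form an $\epsilon$-net of $u(X)$. Put the coefficient $\|T(x)\|$ on the decoder nearest to $u(x)$. Then $g\le C\epsilon^2$, so $G_m^{\rm sc}\to0$. ∎

### A.4 Formal results for sparse coding

**Proof of Proposition 2.1.** The set $u(M)$ has a $Cm^{-1/q}$-net of size $m$. The construction just given proves the upper bound.

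At a point of $M$ farthest from the origin, the tangent space is orthogonal to the position vector, so $du$ is injective. Hence $u$ is bi-Lipschitz on a patch $P$ of positive mass. Since $u=T/\|T\|$ and $\|T\|\ge\kappa$, the map $T$ is also bi-Lipschitz on $P$.

For a small constant $\eta$, the points of $P$ satisfying
$$\|T-b_0\|<\eta\qquad\text{or}\qquad\min_j\|d_j-u\|<\eta\,m^{-1/q}$$
have mass at most $C\eta^q\le\mu(P)/2$. At every other point of $P$, either $\|\hat x-T\|\ge\eta/2$ or $\sum_jf_j\ge\eta/2$. In both cases, (1) gives $g\ge cm^{-2/q}$. ∎

Since $G_m\ge G_m^{\rm sc}$, this also proves the lower bound in Theorem 4.1.

### A.5 Technical Lemmas

**Lemma A.4.** *For all integers $\nu,J\ge1$, there is a function $\psi(s)=\sum_lc_l(t_l-s)_+^\nu$ with at most $(\nu+1)J$ terms and all $c_l\ge0$, such that*
$$|\psi(s)-e^{-s}|\le C_\nu J^{-(\nu+1)}e^{-s/2}\qquad(s\ge0).$$

*Proof.* Start from the identity
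$$e^{-s}=\frac1{\nu!}\int_0^\infty(t-s)_+^\nu\,e^{-t}dt .$$
Put $k=\nu+1$. For $0\le i\le J-1$, set $v_i=1-i/J$ and $s_i=-2k\log v_i$.

Discard the part of the integral beyond $s_{J-1}$. There $e^{-t/2}\le J^{-k}$, so the error is at most
$$J^{-k}\int_s^\infty(t-s)^\nu e^{-t/2}dt=C_\nu J^{-k}e^{-s/2}.$$

On each interval $[s_i,s_{i+1}]$, replace $e^{-t}dt$ by its $k$-point Gaussian quadrature. This rule has positive weights, has its nodes in the interval, and is exact for polynomials of degree $\nu$. It therefore makes no error on intervals that do not contain $s$.

On an interval containing $s$, the error is at most $(s_{i+1}-s_i)^ke^{-s_i}$. We have $s_{i+1}-s_i\le2k/(Jv_{i+1})$ and $e^{-s_i}=v_i^{2k}\le(2v_{i+1})^{2k}$. The error is thus at most $C_\nu J^{-k}v_{i+1}^k\le C_\nu J^{-k}e^{-s/2}$. ∎

**Lemma A.5.** *Let $M$ be an ovaloid, and let $p_n\in M$ be the point with outward unit normal $n$. There is $\rho_0>0$ such that the following hold uniformly in $n$.*

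*(i) $H_n(x)\asymp\|x-p_n\|^2$ on $M$.*

*(ii) $\sqrt{H_n}$ is $C$-Lipschitz along unit-speed geodesics.*

*(iii) $\sigma(a\le\sqrt{H_n}\le b)\le C(b-a)\,b^{q-1}$ for $0\le a\le b\le\rho_0$.*

*(iv) Along a unit-speed geodesic, $|H_n''|\le C$ everywhere, and $H_n''\ge c$ wherever $\sqrt{H_n}\le\rho_0$.*

*Proof.* By compactness and positive curvature, a neighborhood of $p_n$ of fixed size is the graph over the tangent plane of a function $h$ with
$$h(0)=0,\qquad\nabla h(0)=0,\qquad cI\preceq\nabla^2h\preceq CI .$$
In these coordinates $H_n=h$, which proves (i) near $p_n$. Outside this neighborhood, strict convexity and compactness give $H_n\asymp1$. This completes (i).

The radial derivative of $\sqrt h$ lies between two positive constants. Hence, on each ray from $0$, the set in (iii) is an interval of length $O(b-a)$ within radius $O(b)$. Integration in polar coordinates proves (iii).

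Let $N$ be the outward unit normal and $\mathrm{II}$ the second fundamental form. Along a unit-speed geodesic $\gamma$,
$$H_n'=\langle N(\gamma)-n,\gamma'\rangle,\qquad H_n''=\mathrm{II}(\gamma',\gamma')\,\langle n,N(\gamma)\rangle .$$
By (i), $\|N(\gamma)-n\|\le C\|\gamma-p_n\|\le C\sqrt{H_n}$. The first identity then gives (ii). The second gives (iv), once $\rho_0$ is small enough that $\langle n,N\rangle\ge1/2$ on $\{\sqrt{H_n}\le\rho_0\}$. ∎
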